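# Least Biased Estimation of the TSLS Estimand with Weak Instruments and Treatment Effect Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how small the bias of an estimator of the TSLS estimand can be. In the weak-instrument limit experiment, we multiply the gap between TSLS and OLS by a chi-squared Mills ratio of the first-stage F-statistic. The resulting bias, relative to that of OLS, is exactly $e^{-\mu^2/2}$, where $\mu^2$ is the concentration parameter. This holds for any number of instruments and any amount of heterogeneity. Under a mild growth condition, no other estimator attains this rate, even up to a power of $\mu$. Known first-stage signs remove the bias entirely under constant effects. With heterogeneous effects and at least two instruments, they reduce it by a factor $\mu^{a}$ if and only if $a<1$. The estimator and its uniqueness extend to heteroskedastic designs.

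## 1 Introduction

Suppose that we want a point estimate of the two-stage least squares (TSLS) estimand,

$$
\beta\equiv\frac{\gamma'\Sigma_{ZZ}\delta}{\gamma'\Sigma_{ZZ}\gamma}, \tag{1}
$$

where $\delta$ and $\gamma$ are the reduced-form and first-stage coefficients on $d$ instruments with Gram matrix $\Sigma_{ZZ}$. The instruments may be weak. Treatment effects may be heterogeneous, so $\delta$ need not be proportional to $\gamma$. Vestre (2026) shows how to test hypotheses about $\beta$ in this model. We ask how nearly unbiased an estimate of $\beta$ can be, and what heterogeneity costs in terms of bias.

The first question has a closed-form answer. Let $\hat F$ be the first-stage F-statistic, $\beta_{\rm ols}$ the OLS estimand and $f_d$ the $\chi^2_d$ density. Define the *Mills-ratio TSLS* (MTSLS) estimator,

$$
\hat\beta_M=\beta_{\rm ols}+m_d(d\hat F)\,(\hat\beta_{\rm tsls}-\beta_{\rm ols}),\qquad m_d(s)\equiv\frac{\mathbb P[\chi^2_d>s]}{2f_d(s)}. \tag{2}
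$$

With $\mu^2$ the concentration parameter, we show that

$$
\mathbb E[\hat\beta_M]-\beta=(\beta_{\rm ols}-\beta)\,e^{-\mu^2/2}. \tag{3}
$$

The number of instruments does not appear in (3). With thirty instruments and $\mu^2=10$, TSLS retains more than 73% of the OLS bias, and MTSLS less than 0.7%.

The main result is that (3) characterizes the estimator. Consider any estimator whose mean absolute value grows no faster than the exponential of a quadratic in the parameters. If its bias is $O(\mu^ke^{-\mu^2/2})$ for some $k$, uniformly over small amounts of endogeneity and heterogeneity, then it equals $\hat\beta_M$ almost everywhere. No invariance or linearity is imposed. Since $m_2=1$, TSLS is itself the least biased estimator in this sense when $d=2$, and for no other $d$.

The cost of heterogeneity depends on whether the signs of the first-stage coefficients are known. The table gives the best attainable order of the relative bias as $\mu\to\infty$, for $d\ge2$.

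| | Signs unknown | Signs known |
|---|---|---|
| Constant effects | $e^{-\mu^2/2}$ | $0$ |
| Heterogeneous effects | $e^{-\mu^2/2}$, attained only by $\hat\beta_M$ | $\mu^{-a}e^{-\mu^2/2}$ if and only if $a<1$ |

The zero is due to Andrews and Armstrong (2017). The other three entries are proved here.

**Literature.** The closest work concerns exact unbiasedness. Hirano and Porter (2015) show that it is impossible with an unrestricted first stage. Andrews and Armstrong (2017) achieve it under known signs and constant effects, using the normal Mills ratio as in Voinov and Nikulin (1993). Under heterogeneity, their method covers fixed combinations of local average treatment effects, whereas the weights in (1) depend on $\gamma$. Neither paper determines how much bias must remain when it cannot be removed. Müller and Wang (2019) give a general numerical approach to nearly unbiased estimation.

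A second literature reduces bias through expansions or shrinkage, see Nagar (1959), Fuller (1977), Harding, Hausman and Palmer (2015) and Spiess (2017). Corrections built on LIML target a different estimand under heterogeneity (Kolesár, 2013). Three special cases of (2) have appeared before. For $d=1$, it is the Andrews–Armstrong estimator applied with the estimated sign; Angrist and Kolesár (2024) compute that estimator's bias conditional on this sign. For $d=2$, (3) is the classical formula for the bias of TSLS (Richardson, 1968). For $d=4$, we have $m_4(s)=1+2/s$, a member of the family studied by Spiess (2017). To our knowledge, the general estimator, its uniqueness and the lower bounds are new.

The model is that of Vestre (2026). Inference on (1) is also studied by Yap (2025) with many instruments and by Ding and Yap (2026) under heteroskedasticity. Andrews and Mikusheva (2026) show that TSLS is inadmissible for (1) under squared error when $d\ge3$. Our lower bounds adapt the Phragmén–Lindelöf argument behind the uncertainty principle of Hardy (1933). For the use of analytic continuation to rule out unbiased estimators of functions of a normal mean, see Stefanski (1989).

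**Roadmap.** Section 2 describes the model, and Section 3 recalls the bias of TSLS. Section 4 constructs MTSLS, proves its optimality, treats known signs, and gives results on precision and on unknown variances. Section 5 discusses the scope of the findings.

## 2 Set-up and Notation

**Fundamentals.** We work in the limit experiment of Staiger and Stock (1997). We observe $(\hat\delta,\hat\gamma)\sim\mathfrak N(\tau,\Sigma)$, where $\tau\equiv(\delta,\gamma)\in\mathbb R^{2d}$ and $d\geq1$. The matrices $\Sigma$ and $\Sigma_{ZZ}$ are known and positive definite. An estimator is a measurable function of $(\hat\delta,\hat\gamma)$.

A change of basis for the instruments leaves $\beta$ unchanged, so we take $\operatorname{var}[\hat\gamma]=I$. Let $B\equiv\operatorname{cov}[\hat\delta,\hat\gamma]$ and

$$
X\equiv\hat\gamma,\qquad U\equiv\hat\delta-B\hat\gamma,\qquad \eta\equiv\delta-B\gamma,\qquad S\equiv\lVert X\rVert^2=d\hat F.
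$$

Then $X\sim\mathfrak N(\gamma,I)$ is independent of $U$, which has mean $\eta$. We index parameters by $(\gamma,\eta)$. Let $G$ be $\Sigma_{ZZ}$ divided by its largest eigenvalue, and let $P$ be the orthogonal projection onto $\{u:Gu=u\}$. Define

$$
\mu^2\equiv\lVert\gamma\rVert^2,\qquad \mu_G^2\equiv\gamma'G\gamma,\qquad\text{so that}\qquad \beta\mu_G^2=\gamma'G(\eta+B\gamma).
$$

We write $\phi$ for the standard normal density on $\mathbb R^d$, and $C$ for constants that may change from line to line.

**Covariance structure.** Vestre (2026, proof of Lemma PD) derives the following structure from exogeneity and uniform weakness of the instruments.

**Assumption KR** (Kronecker Form). $G=I$, $B=\beta_{\rm ols}I$ and $\operatorname{var}[U]=h^2I$.

The construction and its uniqueness need much less.

**Assumption TE** (Top Eigenspace). $P(B+B')P=2\beta_\circ P$ for some scalar $\beta_\circ$.

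Assumption TE holds whenever the largest eigenvalue of $G$ is simple, and hence for generic heteroskedastic or clustered designs. It also holds under Assumption KR, with $\beta_\circ=\beta_{\rm ols}$. Let $\omega\equiv\beta_\circ-\beta$.

Under Assumption KR, $\omega$ is the bias of OLS. In that case we follow Vestre (2026) and write $\nu^2\equiv\lVert\delta-\beta\gamma\rVert^2/\mu^2$ for the dispersion of treatment effects and $\xi\equiv\tau'\Sigma^{-1}\tau$. Then

$$
\gamma'\eta=-\omega\mu^2,\qquad \lVert\eta\rVert^2=\mu^2(\omega^2+\nu^2),\qquad h^2\xi=h^2\mu^2+\lVert\eta\rVert^2,\qquad \hat\beta_{\rm tsls}=\beta_{\rm ols}+X'U/S. \tag{4}
$$

**Comparing estimators.** We use three parameter spaces. The unrestricted space is $\Theta\equiv\{\gamma\ne0\}$. Constant effects give $\Theta_{\rm cte}\equiv\{\gamma\neq0,\ \delta=\beta\gamma\}$, and known signs give $\Theta_+\equiv\{\gamma_j>0\text{ for all }j\}$.

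**Definition TM** (Tame Estimator). An estimator $\tilde\beta$ is *tame* on a parameter space if $\mathbb E_\tau|\tilde\beta|$ is finite there and $\log(1+\mathbb E_\tau|\tilde\beta|)=O(\lVert\tau\rVert^2)$ as $\tau\to\infty$ along each half-line contained in the space.

Any estimator whose mean absolute error grows polynomially along half-lines is tame. This includes the Andrews–Armstrong estimator based on any one instrument, on $\Theta_+$.

We say that a bound holds *near exogeneity* in a parameter space if, for some $\mu_0$ and $\varepsilon>0$, it holds at all points of the space with $\mu\ge\mu_0$ and $\lVert\eta\rVert\le\varepsilon\mu$. Under Assumption KR, the last condition reads $\omega^2+\nu^2\le\varepsilon^2$. Our lower bounds use only such points. They therefore apply to the worst case over any larger set, and in particular to worst-case relative bias in the sense of Stock and Yogo (2005).

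## 3 On the Bias of TSLS and Its Rescalings

Heterogeneity does not change the classical bias formula for estimators that rescale the gap between TSLS and OLS. The following calculation is standard under constant effects, see e.g. Spiess (2017).

**Lemma PM** (Poisson Mixture). *Under Assumption KR, let $\tilde\beta=\beta_{\rm ols}+m(S)(\hat\beta_{\rm tsls}-\beta_{\rm ols})$ have a finite mean, with $m\ge0$. Let $K$ be Poisson with mean $\mu^2/2$. Then*

$$
\mathbb E[\tilde\beta]-\beta=\omega\left(1-\mu^2\,\mathbb E\left[\frac{m(\chi^2_{d+2K})}{d+2K}\right]\right).
$$

*For TSLS with $d\ge3$, the factor multiplying $\omega$ is at least $(d-2)/(d-2+\mu^2)$.*

*Proof.* In Appendix A.1.

The relative bias of TSLS is thus small only when $\mu^2/d$ is large. The next section shows that a large $\mu^2$ is enough for a different estimator.

## 4 The Least Biased Estimator of the TSLS Estimand

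**The MTSLS estimator.** The difficulty in (1) is the division by $\mu_G^2$. We write $1/\mu_G^{2}=\frac12\int_0^\infty e^{-t\mu_G^2/2}dt$ and estimate the integrand without bias for $t<1$. For such $t$, let $V_t\equiv I-tG$, $X_t\equiv V_t^{-1}X$ and

$$
\begin{aligned}
w_t&\equiv\det(V_t)^{-1/2}\exp\left(-\tfrac t2X'GV_t^{-1}X\right),\\
N_t&\equiv X_t'G(U+BX_t)-\operatorname{tr}(GBV_t^{-1}),\\
D_t&\equiv X_t'GX_t-\operatorname{tr}(GV_t^{-1}).
\end{aligned}
$$

The ratio $N_0/D_0$ is the usual Nagar-type bias-corrected TSLS estimator. For $T\in(0,1]$ and $b\in\mathbb R$, define

$$
\hat\beta_{T,b}\equiv b+\frac12\int_0^Tw_t\,(N_t-bD_t)\,dt. \tag{5}
$$

Under Assumption TE, the MTSLS estimator is $\hat\beta_M\equiv\hat\beta_{1,\beta_\circ}$.

**Proposition EB** (Exact Bias). *The following hold at every point of $\Theta$.*

1. *For any $\Sigma$ and $T<1$, the estimator $\hat\beta_{T,b}$ has moments of all orders, and its bias is $(b-\beta)e^{-T\mu_G^2/2}$.*
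2. *Under Assumption TE, $\mathbb E|\hat\beta_M|\le C(1+\lVert\tau\rVert^2)$ and $\mathbb E[\hat\beta_M]-\beta=\omega e^{-\mu_G^2/2}$.*
3. *Under Assumption KR, $\hat\beta_M$ is given by (2).*

*Proof.* In Appendix A.2.

**Optimality.** The construction stops at $t=1$, where $V_t$ becomes singular. To show that no other construction can do better, we use the fact that a very small expectation forces a statistic to vanish, on average, on a half-space.

**Lemma HS** (Half-Space). *Fix $(\gamma_0,\eta_0)$, a unit vector $u$ and $R\ge0$. Let $\mathbb E_s$ denote expectation at $(\gamma_0+su,\eta_0)$. Suppose that a statistic $\Delta$ has $\mathbb E_s|\Delta|<\infty$ for $s\ge0$ and that, as $s\to\infty$,*

$$
\log(1+\mathbb E_s|\Delta|)=O(s^2),\qquad \mathbb E_s[\Delta]=O\bigl(e^{-s^2/2-su'\gamma_0+Rs}\bigr).
$$

*Then $\mathbb E_0[\Delta\mid u'X]=0$ almost surely on $\{u'X>R\}$.*

*Proof.* In Appendix A.3.

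Under heterogeneity the parameter space is open, so the model is complete. This turns the conditional statement into a pointwise one.

**Proposition UQ** (Uniqueness). *Under Assumption TE, let $\tilde\beta$ be tame on $\Theta$.*

1. *If $|\mathbb E[\tilde\beta]-\beta|\le Ce^{-(\mu_G-R)^2/2}$ near exogeneity for some $R\ge0$, then $\tilde\beta=\hat\beta_M$ almost everywhere on $\{\lVert PX\rVert>R\}$.*
2. *If $|\mathbb E[\tilde\beta]-\beta|\le C\mu^ke^{-\mu_G^2/2}$ near exogeneity for some $k$, then $\tilde\beta=\hat\beta_M$ almost everywhere.*

*Proof.* In Appendix A.4.

Under Assumption KR, the event in part 1 is $\{d\hat F>R^2\}$. An estimator with nearly optimal bias can therefore differ from MTSLS only in samples with a small F-statistic. In all other samples it depends on the data only through TSLS and $\hat F$.

When $G\ne I$, part 2 implies that no tame estimator attains the rate $e^{-\mu^2/2}$. The relevant measure of strength is then $\mu_G^2$. In the original coordinates it equals $\gamma'\Sigma_{ZZ}\gamma/\lambda_{\max}(\Sigma_{ZZ}\operatorname{var}[\hat\gamma])$.

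Tameness cannot be dropped: Appendix A.4 gives an estimator that is not tame and has bias $\omega e^{-\mu^2/2-\mu^4}$. Imposing constant effects, on the other hand, does not improve the rate.

**Proposition CE** (Constant Effects). *Under Assumption KR, let $\tilde\beta$ be tame on $\Theta_{\rm cte}$. Suppose that $|\mathbb E[\tilde\beta]-\beta|\le C\mu^ke^{-\mu^2/2}$ near exogeneity in $\Theta_{\rm cte}$, for some $k$. Then $\mathbb E[\tilde\beta]-\beta=\omega e^{-\mu^2/2}$ on all of $\Theta_{\rm cte}$.*

*Proof.* In Appendix A.5.

This is a sharp quantitative form of the Hirano–Porter result on mean bias, and it includes the case of one instrument.

**Known first-stage signs.** With one instrument or constant effects, known signs permit zero bias. With several instruments and heterogeneous effects, they are worth just under one power of $\mu$.

**Proposition KS** (Known Signs). *Let Assumption KR hold, with $d\ge2$ and $a>0$. There is an estimator $\tilde\beta$, tame on $\Theta_+$, that satisfies*

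$$
|\mathbb E[\tilde\beta]-\beta|\le C\,|\omega|\,\mu^{-a}e^{-\mu^2/2} \tag{6}
$$

*near exogeneity in $\Theta_+$ if and only if $a<1$. When $a<1$, it can be chosen to satisfy (6) on all of $\Theta_+$.*

*Proof.* In Appendix A.6.

The proof also shows that any such estimator equals MTSLS unless *every* estimated first-stage coefficient has the wrong sign.

**Precision.** Under Assumption KR, $m_d(s)$ is of order $s^{1-d/2}$ as $s\to0$. Hence MTSLS has infinite variance for $d\ge2$, as do the Andrews–Armstrong estimators. Truncating (5) at $T<1$ restores all moments and multiplies the exponent by $T$. Even without truncation, the mean absolute error is controlled uniformly in $d$.

**Proposition PR** (Precision). *Under Assumption KR, let $\sigma^2\equiv h^2(\xi+d)+2d\omega^2$, the variance of $N_0-\beta D_0$. For every $d$ and every point of $\Theta$,*

$$
\mathbb E|\hat\beta_M-\beta|\le\frac{\sigma}{\mu^2}\left(1+\frac4{\mu^2}+3\mu^2e^{-\mu^2/4}\right).
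$$

*Along any sequence with $\mu^2/\sqrt d\to\infty$, we have $(\mu^2/\sigma)(\hat\beta_M-N_0/D_0)\to0$ in probability.*

*Proof.* In Appendix A.7.

Here $\sigma/\mu^2$ is the many-instrument standard error of bias-corrected TSLS. Along these sequences, MTSLS loses no first-order precision relative to that estimator.

**Unknown variances.** In the normal regression model, (3) can be achieved exactly in finite samples without knowing $\Sigma$.

**Proposition FS** (Finite Samples). *Let the $n\times d$ instrument matrix $Z$ be fixed, of rank $d\ge2$, with $p\equiv n-d\ge2$ and $\Sigma_{ZZ}=Z'Z/n$. Let the reduced-form and first-stage errors be i.i.d. centered bivariate normal with unknown nonsingular covariance. Let $\beta_{\rm ols}$ be the population slope of the former error on the latter, and $\hat b$ the corresponding slope in the regression residuals. Let $\hat\rho$ be the uncentered first-stage $R^2$, and define*

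$$
m(x)\equiv1+\frac{d-2}{2}\cdot\frac{\int_x^1v^{d/2-2}(1-v)^{p/2-1}dv}{x^{d/2-1}(1-x)^{p/2-1}}.
$$

*Then $\hat b+m(\hat\rho)(\hat\beta_{\rm tsls}-\hat b)$ has bias exactly $\omega e^{-\mu^2/2}$.*

*Proof.* In Appendix A.8.

## 5 Conclusion

In the model of Vestre (2026), the relative bias of a tame estimator of the TSLS estimand can be made to equal $e^{-\mu^2/2}$, and exactly one estimator does so. Constant effects alone do not improve this rate, and known signs alone improve it by less than a factor $\mu$. With several instruments, removing the bias takes both restrictions.

The lower bounds concern the rate as $\mu\to\infty$, uniformly near exogeneity. They do not rule out an estimator that is less biased on a bounded range of $\mu$ or at particular values of $\beta$. Outside the normal model, the results describe the means of limiting distributions. We have not determined the exact value of sign restrictions when Assumption KR fails.

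## A Proofs

### A.1 Proof of Lemma PM

By (4) and independence, $\mathbb E[\tilde\beta]=\beta_{\rm ols}+\eta'\mathbb E[Xm(S)/S]$. We use two identities (see Bock, 1975, for the first),

$$
\mathbb E[X\psi(S)]=\gamma\,\mathbb E[\psi(\chi^2_{d+2+2K})],\qquad \mathbb E[\psi(\chi^2_{k+2})]=\mathbb E[\chi^2_k\psi(\chi^2_k)]/k.
$$

Taking $\psi(s)=m(s)/s$ and using $\eta'\gamma=-\omega\mu^2$ gives the formula.

For $m=1$ and $d\ge3$, shifting the Poisson index gives $\mu^2\mathbb E[1/(d+2K)]=\mathbb E[2K/(d-2+2K)]$. The factor multiplying $\omega$ is therefore $\mathbb E[(d-2)/(d-2+2K)]$, and Jensen's inequality gives the bound. ∎

### A.2 Proof of Proposition EB

**Change of measure.** Let $\phi_V$ be the $\mathfrak N(0,V)$ density. Since $V_t^{-1}-I=tGV_t^{-1}$, we have $w_t=\phi_{V_t}(X)/\phi(X)$. Completing the square,

$$
\frac{\phi_{V_t}(x)}{\phi(x)}\,\phi(x-\gamma)=\phi_{V_t}(x)\,e^{\gamma'x-\mu^2/2}=e^{-t\mu_G^2/2}\,\phi_{V_t}(x-V_t\gamma).
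$$

Hence

$$
\mathbb E[w_t\,\psi(X_t,U)]=e^{-t\mu_G^2/2}\,\mathbb E^{(t)}[\psi(X_t,U)], \tag{7}
$$

where under $\mathbb E^{(t)}$ the vector $X_t\sim\mathfrak N(\gamma,V_t^{-1})$ is independent of $U$, whose law is unchanged. In particular, $\mathbb E^{(t)}[N_t]=\beta\mu_G^2$ and $\mathbb E^{(t)}[D_t]=\mu_G^2$.

**Part 1.** For $t\le T<1$, the weight $w_t$ is bounded, and $N_t$ and $D_t$ are quadratics with bounded coefficients. So all moments exist. By Fubini's theorem and (7),

$$
\mathbb E[\hat\beta_{T,b}]=b+(\beta-b)\int_0^T\frac{\mu_G^2}2e^{-t\mu_G^2/2}dt=\beta+(b-\beta)e^{-T\mu_G^2/2}. \tag{8}
$$

**Part 2.** Let $A\equiv(GB+B'G)/2-\beta_\circ G$. Since $PG=P$, Assumption TE gives $PAP=0$. We have

$$
N_t-\beta_\circ D_t=X_t'GU+X_t'AX_t-\operatorname{tr}(AV_t^{-1}).
$$

As $t\to1$, $V_t^{-1/2}=(1-t)^{-1/2}P+O(1)$, so $V_t^{-1/2}AV_t^{-1/2}=O((1-t)^{-1/2})$. Writing $X_t=\gamma+V_t^{-1/2}\zeta$ with $\zeta$ standard normal, we obtain

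$$
\mathbb E^{(t)}|N_t-\beta_\circ D_t|\le C(1+\lVert\tau\rVert^2)(1-t)^{-1/2}.
$$

The right side is integrable on $[0,1]$. By (7), this proves the moment bound and justifies (8) at $T=1$, $b=\beta_\circ$.

**Part 3.** Under Assumption KR, $N_t-\beta_{\rm ols}D_t=X'U/(1-t)$ and $w_t=(1-t)^{-d/2}e^{-tS/(2(1-t))}$. Substituting $v=S/(1-t)$,

$$
\frac12\int_0^1\frac{w_t}{1-t}\,dt=\frac1{2S}\int_S^\infty(v/S)^{d/2-1}e^{-(v-S)/2}dv=\frac{m_d(S)}S.
$$

Together with (4), this gives (2). ∎

### A.3 Proof of Lemma HS

Let $v\equiv u'X-R$ and $L(z)\equiv\mathbb E_0[\Delta e^{zv}]$. The likelihood ratio of the parameter at $s$ to the parameter at $0$ is $\exp(su'(X-\gamma_0)-s^2/2)$. So $L$ is continuous on $\operatorname{Re}z\ge0$ and holomorphic inside. The two hypotheses give constants $A,C>0$ with

$$
|L(x+iy)|\le Ce^{Ax^2},\qquad |L(x)|\le C\qquad(x\ge0,\ y\in\mathbb R).
$$

**$L$ is bounded.** For $\epsilon>0$, let $L_\epsilon(z)\equiv L(z)e^{i\epsilon z^2}$, so that $|L_\epsilon(x+iy)|=|L(x+iy)|e^{-2\epsilon xy}$. In the part of the first quadrant where $y\ge Ax/(2\epsilon)$, we have $|L_\epsilon|\le C$.

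The rest of the quadrant is a sector of opening less than $\pi/2$. There $|L_\epsilon(z)|\le Ce^{A|z|^2}$, and $|L_\epsilon|\le C$ on both edges. By the Phragmén–Lindelöf theorem, $|L_\epsilon|\le C$ in the sector. Letting $\epsilon\to0$ and using $L(\bar z)=\overline{L(z)}$, we get $|L|\le C$ on the right half-plane.

**Conclusion.** Let $\psi$ be smooth with compact support in $(0,\infty)$, and write $\psi(v)e^{-sv}=\int c_s(y)e^{iyv}dy$. As $s\to\infty$, the left side and its first two derivatives tend to zero uniformly on a fixed compact support. Hence $\lVert c_s\rVert_1\to0$, and

$$
|\mathbb E_0[\Delta\psi(v)]|=\left|\int c_s(y)L(s+iy)\,dy\right|\le C\lVert c_s\rVert_1\to0.
$$

So $\mathbb E_0[\Delta\psi(v)]=0$ for every such $\psi$, which is the claim. ∎

### A.4 Proof of Proposition UQ

**Part 1.** Let $\Delta\equiv\tilde\beta-\hat\beta_M$, which is tame by Proposition EB. Fix a unit vector $u$ with $Gu=u$, and take any $(\gamma_0,\eta_0)$ with $u'\gamma_0>0$. The half-line $(\gamma_0+su,\eta_0)$ lies in $\Theta$ and is near exogeneity for large $s$. Along it, $\omega$ is bounded and

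$$
\mu_G^2=s^2+2su'\gamma_0+\gamma_0'G\gamma_0,\qquad \mu_G=s+O(1).
$$

The biases of both estimators are therefore $O(e^{-s^2/2-su'\gamma_0+Rs})$, and so is $\mathbb E_s[\Delta]$. By Lemma HS, $\Delta\mathbf 1\{u'X>R\}$ has mean zero at $(\gamma_0,\eta_0)$.

These base points form an open set. By completeness of the normal family, $\Delta=0$ almost everywhere on $\{u'X>R\}$. The union of these half-spaces over a countable dense set of unit vectors in the range of $P$ is $\{\lVert PX\rVert>R\}$.

**Part 2.** Since $\mu_G\le\mu\le C\mu_G$, the hypothesis of part 1 holds for every $R>0$. The set $\{PX=0\}$ has measure zero. ∎

**Tameness is needed.** Under Assumption KR, let $g(z)\equiv\sum_jz_j^2$ for $z\in\mathbb C^d$. The map $z\mapsto z\,(e^{g/2}-e^{-g^2})/g$ is entire and has Gaussian decay in $\operatorname{Im}z$, locally uniformly in $\operatorname{Re}z$. By Fourier inversion and a shift of contour, it equals $\int H(x)e^{z'x}dx$ for a real vector function $H$ that decays faster than every exponential. By (4), the estimator $\beta_{\rm ols}+U'H(X)/\phi(X)$ has bias $\omega e^{-\mu^2/2-\mu^4}$.

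### A.5 Proof of Proposition CE

Every point of $\Theta_{\rm cte}$ lies on a set $\{(su,cu):s\ne0\}\subset\Theta_{\rm cte}$, with $u$ a unit vector and $c\in\mathbb R$. Let $\Delta\equiv\tilde\beta-\hat\beta_M$. On this set $u'X$ is sufficient, so $\psi(v)\equiv\mathbb E[\Delta\mid u'X=v]$ does not depend on $s$.

As in Appendix A.4, apply Lemma HS from $(u,cu)$ in direction $u$, and from $(-u,cu)$ in direction $-u$, with any $R>0$. This gives $\psi=0$ almost everywhere on $\{|v|>R\}$. Hence $\psi=0$ almost everywhere, and $\mathbb E[\Delta]=0$ for every $s\ne0$. Proposition EB completes the proof. ∎

### A.6 Proof of Proposition KS

**Impossibility for $a\ge1$.** It is enough to treat $a=1$. Suppose that (6) holds near exogeneity, and let $\Delta\equiv\tilde\beta-\hat\beta_M$.

*Step 1: support.* Apply Lemma HS with $R=0$, any base point in $\Theta_+$, and $u$ the $j$th coordinate vector. As in Appendix A.4, completeness gives $\Delta=0$ almost everywhere on $\{X_j>0\}$, for each $j$. This step is valid for every $a>0$.

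*Step 2: an analytic function.* Fix $\eta=(1,1,0,\dots,0)'$ and let $f(x)\equiv\phi(x)e^{x_1+\dots+x_d}\,\mathbb E_\eta[\Delta(x,U)]$. This function is integrable, and it vanishes almost everywhere outside the negative orthant. Thus

$$
L(z_1,z_2)\equiv\int f(x)e^{z_1x_1+z_2x_2}dx
$$

is bounded and continuous on $\{\operatorname{Re}z_1,\operatorname{Re}z_2\ge0\}$, and holomorphic inside. Define

$$
g\equiv(1+z_1)^2+(1+z_2)^2+d-2,\qquad \Phi\equiv2+z_1+z_2-gL.
$$

For real $z_1,z_2\ge0$, put $\gamma=(1+z_1,1+z_2,1,\dots,1)'$. Then $g=\mu^2$, $L=e^{\mu^2/2}\mathbb E[\Delta]$ and $2+z_1+z_2=\gamma'\eta=-\omega\mu^2$. By (3),

$$
\Phi=-\mu^2e^{\mu^2/2}\,(\mathbb E[\tilde\beta]-\beta).
$$

Since $\mu|\omega|\le\lVert\eta\rVert=\sqrt2$, the bound (6) gives $|\Phi|\le C$ at all such real points with $\mu$ large.

*Step 3: three lines.* For large $s$, consider

$$
\Psi_s(v)\equiv e^{-v^2}\Phi(se^v,se^{-v}),\qquad 0\le\operatorname{Im}v\le\pi/2.
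$$

This function is bounded and continuous on the strip, and holomorphic inside. On the lower edge $\mu\ge s$, so $|\Psi_s|\le C$ by Step 2.

On the upper edge, $(se^v,se^{-v})$ is purely imaginary with norm at least $s$. By the Riemann–Lebesgue lemma, $L\to0$ there as $s\to\infty$, uniformly in $v$. Hence $|\Psi_s|\le\epsilon_ss^2$ on the upper edge, for some $\epsilon_s\to0$ that we may choose with $\epsilon_ss^2\ge1$.

At $v=iy$, we have $g=d+4s\cos y+2s^2\cos2y$. For large $s$, this is positive at $y=\pi/4$ and negative at $y=\pi/4+1/s$. It therefore vanishes at some $y_s$ between these values, and

$$
|\Psi_s(iy_s)|=e^{y_s^2}(2+2s\cos y_s)\ge s.
$$

Hadamard's three-lines theorem now gives

$$
s\le C(\epsilon_ss^2)^{2y_s/\pi}\le C(\epsilon_ss^2)^{1/2+1/s}=o(s),
$$

a contradiction.

**Construction for $0<a<1$.** We build an integrable $H:\mathbb R^d\to\mathbb R^d$, supported in the negative orthant, such that for every $\gamma$ in the positive orthant,

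$$
\int H(x)e^{\gamma'x}dx=\gamma\Lambda(\gamma),\qquad |1-\mu^2\Lambda(\gamma)|\le C\mu^{-a}, \tag{9}
$$

with $\Lambda$ scalar. Given such an $H$, set $\tilde\beta\equiv\hat\beta_M+U'H(X)/\phi(X)$. On $\Theta_+$ the added term has mean absolute value at most $\mathbb E\lVert U\rVert\cdot\lVert H\rVert_1$, so $\tilde\beta$ is tame. By (4), the added term has mean $-\omega\mu^2\Lambda e^{-\mu^2/2}$. The bias of $\tilde\beta$ is therefore $\omega e^{-\mu^2/2}(1-\mu^2\Lambda)$, which gives (6).

*Step 1: a Mellin representation.* The entire function $q(v)\equiv e^{4v}\exp(-(e^v-1)^2)$ is $O(e^{-4|\operatorname{Re}v|})$ on each strip $|\operatorname{Im}v|\le\alpha$ with $\alpha<\pi/4$. Let $\varpi(y)\equiv(2\pi)^{-1}\int q(v)e^{iyv}dv$. Shifting the contour gives $|\varpi(y)|\le C_\alpha e^{-\alpha|y|}$ for every $\alpha<\pi/4$. Fourier inversion at $v=\log(1+x)$ gives

$$
e^{-x^2}=\int_{\mathbb R}\varpi(y)(1+x)^{-4-iy}dy,\qquad x\ge0.
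$$

Applying this to each factor of $e^{-r^2\mu^2}=\prod_je^{-(r\gamma_j)^2}$, we obtain

$$
\frac{1-e^{-\mu^2}}{\mu^2}=\int_0^12re^{-r^2\mu^2}dr=\int_0^12r\int_{\mathbb R^d}\prod_{j=1}^d\varpi(y_j)(1+r\gamma_j)^{-4-iy_j}\,dy\,dr. \tag{10}
$$

*Step 2: truncation.* Since $a<1$, we can choose $\alpha<\pi/4$ so that $c\equiv a/\alpha$ satisfies $c(\pi/2-\alpha)<1$. Let $\Lambda(\gamma)$ be the real part of the last expression in (10), with $y$ restricted to

$$
Y_r\equiv\{y:\lVert y\rVert_1\le c\log(1/r)\}.
$$

The decay of $\varpi$ at a rate slightly above $\alpha$ gives $\int_{Y_r^c}\prod_j|\varpi(y_j)|\,dy\le Cr^{c\alpha}=Cr^a$. Also $\prod_j(1+r\gamma_j)\ge1+r\mu$. Therefore

$$
|\Lambda(\gamma)-\mu^{-2}|\le\mu^{-2}e^{-\mu^2}+C\int_0^\infty\frac{r^{1+a}}{(1+r\mu)^4}\,dr\le C\mu^{-2-a},
$$

which is the inequality in (9).

*Step 3: inversion.* For scalar $y$, let $k_y(x)\equiv|x|^{3+iy}e^x\,\mathbf 1\{x<0\}/\Gamma(4+iy)$. This function is continuously differentiable, and $\int k_y(x)e^{sx}dx=(1+s)^{-4-iy}$ for $s\ge0$. By Stirling's formula, $\lVert k_y\rVert_1+\lVert k_y'\rVert_1\le Ce^{\pi|y|/2}$.

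For $y\in\mathbb R^d$, let $\kappa_{r,y}(x)\equiv\prod_jr^{-1}k_{y_j}(x_j/r)$. Then

$$
\lVert\nabla\kappa_{r,y}\rVert_1\le Cr^{-1}e^{\pi\lVert y\rVert_1/2},\qquad -\int\nabla\kappa_{r,y}(x)e^{\gamma'x}dx=\gamma\prod_j(1+r\gamma_j)^{-4-iy_j}.
$$

Define

$$
H\equiv-\operatorname{Re}\int_0^12r\int_{Y_r}\Bigl(\prod_j\varpi(y_j)\Bigr)\nabla\kappa_{r,y}\,dy\,dr.
$$

The integral converges absolutely in $L^1$, because

$$
\int_0^1\int_{Y_r}e^{(\pi/2-\alpha)\lVert y\rVert_1}dy\,dr\le C\int_0^1\log^d(1/r)\,r^{-c(\pi/2-\alpha)}dr<\infty.
$$

The function $H$ is supported in the negative orthant, and Fubini's theorem gives the identity in (9). ∎

### A.7 Proof of Proposition PR

Let $M_t\equiv N_t-\beta D_t=X_t'U+\omega D_t$. Differentiation gives $\partial_tw_t=-w_tD_t/2$, so $\frac12\int_0^{1/2}w_tD_t\,dt=1-w_{1/2}$. Thus (5) can be written as

$$
\hat\beta_M-\beta=\frac12\int_0^{1/2}w_tM_t\,dt+\omega w_{1/2}+\frac12\int_{1/2}^1w_tX_t'U\,dt. \tag{11}
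$$

**Mean absolute error.** By (4), $\lVert\eta+2\omega\gamma\rVert=\lVert\eta\rVert$. Under $\mathbb E^{(t)}$, the variable $M_t$ therefore has mean zero and variance

$$
h^2\mu^2+\frac{\lVert\eta\rVert^2+dh^2}{1-t}+\frac{2d\omega^2}{(1-t)^2}\le\frac{\sigma^2}{(1-t)^2}.
$$

The variable $X_t'U$ has mean $-\omega\mu^2$. Its variance is the sum of the first two terms on the left, which is at most $\sigma^2/(1-t)$.

We now apply (7) to each term of (11). Using $(1-t)^{-1}\le1+2t$ on $[0,1/2]$, the first term has mean absolute value at most $\sigma(\mu^{-2}+4\mu^{-4})$. The second contributes $|\omega|e^{-\mu^2/4}$, and the third at most $(|\omega|+\sigma/\sqrt2)e^{-\mu^2/4}$. Since $|\omega|\le\sigma$, the bound follows.

**Equivalence.** After scaling by $\mu^2/\sigma$, the last two terms of (11) vanish in mean. With $t=2v/\mu^2$, the first term becomes $\int_0^{\mu^2/4}w_tM_t\sigma^{-1}dv$. The part of this integral over $v>v_0$ has mean absolute value at most $2e^{-v_0}$.

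Now $D_0=S-d$ has mean $\mu^2$ and variance $4\mu^2+2d$, so $D_0/\mu^2\to1$ in probability. Uniformly in $v\le v_0$,

$$
\log w_t=-\tfrac t2(S-d)+O\bigl(t^2(S+d)\bigr)=-v+o_P(1),
$$

$$
\frac{M_t}{\sigma}=\frac{M_0}{\sigma(1-t)}+\frac{\omega tS}{\sigma(1-t)^2}=\frac{M_0}\sigma+o_P(1).
$$

The last step uses $S=O_P(\mu^2+d)$ and $|\omega|/\sigma\le\min(\mu^{-1},d^{-1/2})$. Letting $v_0\to\infty$ gives $(\mu^2/\sigma)(\hat\beta_M-\beta)=M_0/\sigma+o_P(1)$. The same expansion holds for $N_0/D_0-\beta=M_0/D_0$. ∎

### A.8 Proof of Proposition FS

The regression coefficients satisfy Assumption KR. Let $Q\sim\chi^2_p$ be the first-stage residual sum of squares divided by the error variance, so that $\hat\rho=S/(S+Q)$. The pair $(Q,\hat b)$ is independent of $(X,U)$, and $\hat b\mid Q\sim\mathfrak N(\beta_{\rm ols},h^2/Q)$. The estimator equals

$$
\beta_{\rm ols}+m(\hat\rho)\,X'U/S+(1-m(\hat\rho))(\hat b-\beta_{\rm ols}).
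$$

Since $d,p\ge2$, we have $1\le m(x)\le x^{1-d/2}$. The variables $S^{-(d-1)/2}$ and $Q^{-1/2}$ have finite means, so both random terms are integrable. The last one has mean zero.

Apply Lemma PM to the remaining terms, conditionally on $Q$. Given $K$, the ratio $\rho_K\equiv\chi^2_{d+2K}/(\chi^2_{d+2K}+Q)$ has the Beta$(d/2+K,p/2)$ distribution. Exchanging the order of integration in the definition of $m$ gives

$$
\mathbb E[m(\rho_K)\mid K]=1+\frac{d-2}{2(K+1)}=\frac{d+2K}{2(K+1)}.
$$

The bias is therefore $\omega\bigl(1-\mu^2\,\mathbb E[1/(2K+2)]\bigr)=\omega e^{-\mu^2/2}$. ∎
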